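# Secure Source Coding with a Public Helper: A Short Proof by Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kittichokechai, Chia, Oechtering, Skoglund and Weissman gave an inner bound on the rate-distortion-leakage region for finite-alphabet memoryless sources when an eavesdropper reads the helper's message. We give a short, self-contained proof of this bound. Each sender chooses its codeword by ordinary rejection sampling, using the private randomness that the model allows, and sends a residue of the stopping time. One product formula then gives the law of the codewords, the decoding error and the leakage. In particular, the stopping time and the whole codebook reveal at most one nat beyond the chosen word. We also recover the exact regions for logarithmic loss, for Gaussian sources with quadratic distortion and $Y-X-Z$, and for a two-sided helper with finite alphabets.

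## I. INTRODUCTION

A terminal that observes data correlated with a source can lower the cost of transmitting that source. If its link can be overheard, it informs an eavesdropper as well. Suppose that the helper conveys a noisy version $U^n$ of its observation $Y^n$, and that the eavesdropper holds $Z^n$. One expects the eavesdropper to learn about $nI(X;U,Z)$ bits on the source $X^n$. Two things stand in the way of a proof. A word chosen from a codebook is not the output of a memoryless channel, and the words that were passed over also carry information about $Y^n$. We show that rejection sampling settles both points in the same few lines.

### A. Overview of Problem Setting and Contribution

We consider the title problem of [1]. An encoder observing $X^n$ and a helper observing $Y^n$ send messages to a decoder, and the helper's message is public. The main coding theorem for this problem is the inner bound [1, Theorem 1], from which the logarithmic loss and Gaussian regions are derived there. Our contribution is a simpler proof of that theorem at full strength. Table I compares the two proofs.

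| Step | Tool behind the proof in [1] | Tool used here |
| --- | --- | --- |
| Finding codewords | covering lemma | a geometric variable is finite |
| Joint law of sources and codewords | conditional typicality and Markov lemmas | the law is known exactly |
| Decoding | random binning and packing lemma | the mean of the geometric variable |
| Leakage | a five-term entropy expansion and two lemmas counting conditionally typical sequences | the same mean, and $\ln(1+t)\le t$ |

TABLE I. Ingredients of the two proofs of the inner bound.

Our only asymptotic tool is the weak law of large numbers. The leakage estimate does not need even that, since it holds at every block length and for every message size. The proof also applies to Gaussian densities without quantization.

For completeness, we deduce the other three theorems of [1] on this problem. Their converses are those of [1], merged into one calculation. The triangular and cascade networks of [1, Section IV] are different models and are not treated here.

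### B. Related Work

Without the leakage constraint, the inner bound is the one-helper case of the Berger–Tung bound; see [2], which also contains the typicality lemmas of Table I.

Two later methods avoid the Markov lemma. The likelihood encoder [3] uses a soft-covering lemma to approximate the true distribution by an idealized one, and then needs a separate decoding analysis. Satpathy and Cuff [4] applied it to secrecy with a two-sided helper. Our proof has no such approximation to establish or to carry over to entropies. The Poisson matching lemma of Li and Anantharam [5] gives a short proof of the Berger–Tung bound, to which a leakage argument would have to be added. The strong functional representation lemma of Li and El Gamal [6] bounds, by a logarithmic term, what shared randomness reveals beyond a simulated channel output. That is the closest antecedent we know of our leakage bound, and we follow [6] in removing shared randomness by time sharing. Both [5] and [6] rest on computations with Poisson processes. Here a single geometric random variable handles decoding and leakage together.

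Rejection sampling as a means of compression is well established. Jain, Radhakrishnan and Sen [7] combined it with truncation of the likelihood ratio. Braverman and Rao [8] let a receiver with side information identify the accepted sample from a hash. We borrow both ideas; see also [9], [10] for related distributed schemes. Private randomization of the selected index is used to compress differentially private mechanisms [11], [12]. A gap of $\log e$ also appears in [13], where it concerns description length with shared acceptance variables. What we add is the one-nat bound of Lemma 2(iii) and the resulting proof of the theorem of [1].

### C. Organization

Section II defines the problem. Section III proves the inner bound and derives the three exact regions. The appendices contain the routine time-sharing, cardinality and converse arguments.

*Notation:* Logarithms are to base 2, and $[a]^+=\max\{a,0\}$. For a nonnegative function $\nu$, we write $\nu(\mathcal L)=\sum_{c\in\mathcal L}\nu(c)$. Subscripts of pmfs are dropped when the arguments identify them. Letters of probability zero are discarded.

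## II. PROBLEM SETTING

Let $(X^n,Y^n,Z^n)$ be i.i.d. according to $P_{X,Y,Z}$. Unless stated otherwise, all alphabets are finite and $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$. Put $d^{(n)}(x^n,\hat x^n)=\frac1n\sum_i d(x_i,\hat x_i)$.

*Definition 1:* A code with a *one-sided* helper consists of

- a stochastic encoder $p(w_1|x^n)$ with $M_1$ possible messages,
- a stochastic helper $p(w_2|y^n)$ with $M_2$ possible messages, and
- a decoder mapping $(W_1,W_2)$ to $\hat X^n$.

With a *two-sided* helper, the encoder is $p(w_1|x^n,w_2)$. The *performance* of a code is the vector

$$\Big(\tfrac1n\log M_1,\ \tfrac1n\log M_2,\ E[d^{(n)}(X^n,\hat X^n)],\ \tfrac1n I(X^n;W_2,Z^n)\Big).$$

*Definition 2:* A tuple $(R_1,R_2,D,\Delta)\in\mathbb R_+^4$ is *achievable* if, for every $\delta>0$ and all large $n$, some code has performance exceeding it by at most $\delta$ in each coordinate. The sets of achievable tuples are denoted by $\mathcal R_{\text{one-sided}}\subseteq\mathcal R_{\text{two-sided}}$.

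*Lemma 1 (time sharing):* Each region is closed and convex. If a code is drawn at random, independently of the sources, then its mean performance is achievable whenever it is finite.

*Proof:* See Appendix A. ∎

## III. SECURE SOURCE CODING WITH ONE-SIDED/TWO-SIDED PUBLIC HELPER

### A. One-sided Public Helper

*Theorem 1 (inner bound [1]):* For finite alphabets, $\mathcal R_{\text{one-sided}}$ contains the convex closure of the set of tuples satisfying

$$R_2\ge I(Y;U),\quad R_1\ge I(X;V|U),\quad D\ge E[d(X,g(U,V))],\quad \Delta\ge I(X;U,Z)$$

for some joint pmf $P_{X,Y,Z}P_{U|Y}P_{V|X}$ and some $g:\mathcal U\times\mathcal V\to\hat{\mathcal X}$. It suffices to take $|\mathcal U|\le|\mathcal Y|+3$ and $|\mathcal V|\le|\mathcal X|+1$.

*Remark 1:* The factorization is equivalent to the Markov chains $U-Y-(X,Z,V)$ and $V-X-(U,Y,Z)$ of [1]. The cardinality bound stated there is $|\mathcal U|\le|\mathcal Y|+4$.

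Both senders will use the following sampler. Let $A$ be a random variable, and let $P(\cdot|a)$ be pmfs on a finite set $\mathcal C$ with

$$P(c|a)\le\nu(c)\ \text{ for all } a,c,\qquad 1<K:=\nu(\mathcal C)<\infty .$$

Draw a list $S=(C_1,C_2,\dots)$ i.i.d. from $\nu/K$, independently of $A$. Read it in order, and use private coins to accept $C_j$ with probability $P(C_j|A)/\nu(C_j)$. Let $J$ be the first accepted position and put $C=C_J$.

*Lemma 2 (rejection sampling):*

(i) Given $A=a$, the accepted word $C$ has pmf $P(\cdot|a)$.

(ii) Let $M$ be a positive integer, and let the sets $\mathcal L(a)\subseteq\mathcal C$ satisfy $\nu(\mathcal L(a))\le\ell$. Then

$$\Pr\{C_i\in\mathcal L(A)\text{ for some } i<J \text{ with } i\equiv J \ (\mathrm{mod}\ M)\}\le \ell/M.$$

(iii) $I(A;J,S|C)\le\log e$.

*Proof:* Define the pmf $Q_a=(\nu-P(\cdot|a))/(K-1)$, and note that $Q_a\le\nu/(K-1)$. Multiplying the probabilities of $j-1$ rejections and one acceptance gives

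$$\Pr\{J=j,\,C_1=c_1,\dots,C_j=c_j\,|\,A=a\}=\frac1K\Big(1-\frac1K\Big)^{j-1}P(c_j|a)\prod_{i<j}Q_a(c_i).\tag{1}$$

Thus (i) holds, and $J$ is geometric with $E[J-1]=K-1$, independent of $(A,C)$. Given $(A,C,J)$, the other entries are independent, with pmf $Q_A$ before position $J$ and $\nu/K$ after it.

In (ii), at most $(J-1)/M$ positions are involved. Each holds an element of $\mathcal L(A)$ with conditional probability at most $\ell/(K-1)$. The union bound gives $\ell/M$.

For (iii), recall that $I(A;B|C)\le E[D_{KL}(P_{B|A,C}\|Q_{B|C})]$ for every conditional law $Q_{B|C}$, since the difference is $E[D_{KL}(P_{B|C}\|Q_{B|C})]$. Take $B=(J,S)$, and let $Q_{B|C}$ be the law just described with $Q_A$ replaced by $\nu/K$. The two laws differ only in the $J-1$ rejected entries, so

$$I(A;J,S|C)\le E[J-1]\,E[D_{KL}(Q_A\|\nu/K)]\le (K-1)\log\frac K{K-1}\le\log e.\qquad∎$$

*Proof of Theorem 1:* Let $(X^n,Y^n,Z^n,U^n,V^n)$ be i.i.d. with the given pmf. Fix $\epsilon>0$ and set

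$$\kappa_2=2^{n(I(Y;U)+\epsilon)},\qquad \kappa_1=2^{n(I(X;V)+\epsilon)},\qquad \lambda=2^{n(I(U;V)-\epsilon)}.$$

By the weak law of large numbers, with probability tending to one,

$$P(U^n|Y^n)\le\kappa_2P(U^n),\qquad P(V^n|X^n)\le\kappa_1P(V^n),\qquad P(V^n|U^n)\ge\lambda P(V^n).\tag{2}$$

Let $\tilde U$ equal $U^n$ if the first inequality holds, and an erasure symbol $*$ otherwise. Define $\tilde V$ from the second inequality in the same way. With $\delta_*$ the unit mass at $*$, we have

$$P_{\tilde U|Y^n}\le\nu_2:=\kappa_2P_{U^n}+\delta_*,\qquad P_{\tilde V|X^n}\le\nu_1:=\kappa_1P_{V^n}+\delta_* .$$

Let $\mathcal L(u^n)=\{v^n:P(v^n|u^n)\ge\lambda P(v^n)\}$ and $\mathcal L(*)=\emptyset$. Then

$$\nu_2(\mathcal U^n)=\kappa_2,\qquad \nu_1(\mathcal L(u^n))\le\kappa_1/\lambda,\qquad \Pr\{\tilde V\in\mathcal L(\tilde U)\}\to1.\tag{3}$$

*Encoding:* The helper runs the sampler for $(P_{\tilde U|Y^n},\nu_2)$ on a list $S_2$. The encoder runs it for $(P_{\tilde V|X^n},\nu_1)$ on a list $S_1$. The lists and coins are all independent, and the two lists form the public random codebook. The messages are $W_k=J_k \bmod M_k$ for $k=1,2$, where

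$$M_2=\lceil 2^{n\epsilon}\kappa_2\rceil,\qquad M_1=\lceil 2^{n\epsilon}\kappa_1/\lambda\rceil .$$

On the null event that no entry is accepted, the message is $0$. Since $I(X;V)-I(U;V)=I(X;V|U)$, the two rates tend to $I(Y;U)+2\epsilon$ and $I(X;V|U)+3\epsilon$.

The two samplers are independent given the sources, and so are $\tilde U$ and $\tilde V$. By Lemma 2(i), the sources and the accepted words therefore have exactly the law of $(X^n,Y^n,Z^n,\tilde U,\tilde V)$. From now on we call the accepted words $\tilde U$ and $\tilde V$.

*Decoding:* Among the entries of $S_2$ at positions congruent to $W_2$ modulo $M_2$, let $\hat U$ be the first that lies in $\mathcal U^n$. Among the entries of $S_1$ at positions congruent to $W_1$ modulo $M_1$, let $\hat V$ be the first that lies in $\mathcal L(\hat U)$. A search that finds nothing returns a fixed unerased word. The output is $g(\hat U,\hat V)$, with $g$ applied letter by letter.

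*Analysis of distortion:* Let $\mathcal E=\{(\hat U,\hat V)\ne(\tilde U,\tilde V)\}$. Suppose $\tilde V\in\mathcal L(\tilde U)$. Then $\mathcal E$ requires a rejected entry in the transmitted residue class that lies in $\mathcal U^n$ (for $S_2$) or in $\mathcal L(\tilde U)$ (for $S_1$). Apply Lemma 2(ii) to the helper with $A=Y^n$, and to the encoder with $A=(X^n,\tilde U)$, which is independent of the encoder's list and coins. By (3),

$$\Pr(\mathcal E)\le\Pr\{\tilde V\notin\mathcal L(\tilde U)\}+2\cdot2^{-n\epsilon}\to0 .$$

Outside $\mathcal E$ neither accepted word is erased. With $d_{\max}$ the largest value of $d$, it follows that

$$\begin{aligned}E[d^{(n)}(X^n,\hat X^n)]&\le E\big[d^{(n)}(X^n,g(\tilde U,\tilde V))\,\mathbf 1\{\tilde U\ne *,\tilde V\ne *\}\big]+d_{\max}\Pr(\mathcal E)\\&\le E[d(X,g(U,V))]+d_{\max}\Pr(\mathcal E).\end{aligned}\tag{4}$$

*Analysis of leakage:* Averaged over the codebook, the leakage is

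$$\begin{aligned}I(X^n;W_2,Z^n|S_1,S_2)&\overset{(a)}{=}I(X^n;W_2,S_2,Z^n)\\&\overset{(b)}{\le}I(X^n;\tilde U,Z^n)+I(X^n,Y^n,Z^n;J_2,S_2|\tilde U)\\&\overset{(c)}{\le}nI(X;U,Z)+1+\log e.\end{aligned}\tag{5}$$

Here $(a)$ holds because $S_1$ is independent of all the other variables shown and $S_2$ is independent of $X^n$. Step $(b)$ uses the chain rule and the fact that $W_2$ is a function of $J_2$. Step $(c)$ uses the fact that $\tilde U$ is a function of $U^n$ and one bit, together with Lemma 2(iii) for $A=(X^n,Y^n,Z^n)$.

By Lemma 1, the mean performance of this random code is achievable. Let $n\to\infty$ and then $\epsilon\to0$. Since the region is closed and convex, the inclusion follows. The cardinality bounds are proved in Appendix B. ∎

We next recover the two cases in which [1] shows the bound to be tight.

*1) Logarithmic Loss Distortion:* Here $\hat{\mathcal X}$ is the set of pmfs on $\mathcal X$, and $d(x,\hat x)=\log(1/\hat x(x))$ [14].

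*Theorem 2 (logarithmic loss [1]):* For finite source alphabets and logarithmic loss, both $\mathcal R_{\text{one-sided}}$ and $\mathcal R_{\text{two-sided}}$ equal the set of tuples in $\mathbb R_+^4$ satisfying

$$R_2\ge I(Y;U),\qquad R_1\ge[H(X|U)-D]^+,\qquad \Delta\ge I(X;U,Z)$$

for some $U$ with $U-Y-(X,Z)$ and $|\mathcal U|\le|\mathcal Y|+2$.

*Proof:* As in [1], let $V$ be $X$ erased independently with probability $\theta=\min\{1,D/H(X|U)\}$, where $\theta=1$ if $H(X|U)=0$. Then

$$H(X|U,V)=\theta H(X|U)\le D,\qquad I(X;V|U)=[H(X|U)-D]^+.$$

For $0<\eta<1$, take $g(u,v)=(1-\eta)P_{X|U,V}(\cdot|u,v)+\eta/|\mathcal X|$. The range of $g$ is finite and the loss is finite on it, so Theorem 1 applies. The distortion is at most $D-\log(1-\eta)$, and we let $\eta\to0$. The converse is in Appendix C. ∎

*2) Gaussian Sources with Quadratic Distortion and $Y-X-Z$:* Let $X=Y+N_1$ and $Z=X+N_2$, where $Y,N_1,N_2$ are independent centered Gaussians with positive variances $\sigma_Y^2,\sigma_1^2,\sigma_2^2$. Let $d(x,\hat x)=(x-\hat x)^2$, and write $s_\alpha=\alpha\sigma_Y^2+\sigma_1^2$.

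*Theorem 3 (Gaussian [1]):* In this setting, both regions equal the set of tuples in $\mathbb R_+^4$ with $D>0$ that satisfy, for some $\alpha\in(0,1]$,

$$R_2\ge\frac12\log\frac1\alpha,\qquad R_1\ge\frac12\log\frac{s_\alpha}D,\qquad \Delta\ge\frac12\log\frac{(\sigma_Y^2+\sigma_1^2)(s_\alpha+\sigma_2^2)}{s_\alpha\sigma_2^2}.$$

*Remark 2:* The statement in [1] has $\alpha\in(0,1)$. The endpoint $\alpha=1$ is needed to include a silent helper.

*Proof:* Let $G_1,G_2$ be standard Gaussians, independent of each other and of the sources. Put

$$U=\sqrt{1-\alpha}\,Y+\sqrt\alpha\,\sigma_YG_1,\qquad V=\sqrt\gamma\,X+G_2,\qquad \gamma=[1/D-1/s_\alpha]^+ .$$

Then $\mathrm{var}(Y|U)=\alpha\sigma_Y^2$ and $\mathrm{var}(X|U)=s_\alpha$. Further, $\mathrm{var}(X|U,V)=\min\{D,s_\alpha\}$ and $\mathrm{var}(X|U,Z)=s_\alpha\sigma_2^2/(s_\alpha+\sigma_2^2)$. So the four inequalities of Theorem 1 hold with $g=E[X|U,V]$.

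Clip $g$ to $[-t,t]$, and read the pmfs in Lemma 2 and in the proof of Theorem 1 as densities with respect to Lebesgue measure on $\mathbb R^n$ plus $\delta_*$. The log-likelihood ratios behind (2) are integrable, so (2) still holds with probability tending to one. The only change is in (4), where the Cauchy–Schwarz inequality replaces $d_{\max}\Pr(\mathcal E)$ by $\sqrt{E[(|X|+t)^4]\Pr(\mathcal E)}$. This also tends to zero. Finally, let $t\to\infty$, using dominated convergence and Lemma 1. The converse is in Appendix C. ∎

### B. Two-sided Public Helper

*Theorem 4 (two-sided helper [1]):* For finite alphabets, $\mathcal R_{\text{two-sided}}$ is the set of tuples satisfying

$$R_2\ge I(Y;U),\quad R_1\ge I(X;\hat X|U),\quad D\ge E[d(X,\hat X)],\quad \Delta\ge I(X;U,Z)\tag{6}$$

for some joint pmf $P_{X,Y,Z}P_{U|Y}P_{\hat X|X,U}$ with $|\mathcal U|\le|\mathcal Y|+3$.

*Proof:* Keep the helper of Theorem 1, so that its rate and (5) are unchanged. Both the encoder and the decoder can now compute $\hat U$, and $\Pr\{\hat U\ne\tilde U\}\to0$.

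Let $\kappa=2^{n(I(X;\hat X|U)+\epsilon)}$. Erase the output of the memoryless channel $P(\hat x^n|x^n,u^n)$ whenever $P(\hat x^n|x^n,u^n)>\kappa P(\hat x^n|u^n)$. Under the i.i.d. law, the erasure probability tends to zero. For each $u^n$, the resulting channel is bounded by $\nu=\kappa P_{\hat X^n|U^n}(\cdot|u^n)+\delta_*$, and we draw an independent list for this $\nu$.

The encoder samples from the list labeled $\hat U$ and sends the accepted position modulo $\lceil2^{n\epsilon}\kappa\rceil$. The decoder outputs the first unerased entry of that list in that residue class, or a fixed word if there is none.

For the analysis, replace $\hat U$ by $\tilde U$ on the event $\tilde U\ne *$. This changes the distortion by $o(1)$. Conditionally on each value $\tilde U=u^n$, Lemma 2(i) gives the law of the accepted word, and Lemma 2(ii) shows that the decoder stops at an earlier entry with probability at most $2^{-n\epsilon}$. As in (4), the distortion is at most $E[d(X,\hat X)]+o(1)$. Lemma 1 completes the achievability proof. The converse is in Appendix C. ∎

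## IV. CONCLUSION

The inner bound of [1] follows from the product formula (1) and the law of large numbers. On average the sampler rejects $K-1$ words, and the pmf of each is at most $K/(K-1)$ times that of a fresh word. This one fact limits both how often rejected words mislead the decoder and how much they tell the eavesdropper.

## APPENDIX A: PROOF OF LEMMA 1

Closedness is immediate from Definition 2. If codes are run independently on disjoint blocks, their performances are averaged with weights proportional to the block lengths. Using lengths $\lfloor\theta n\rfloor$ and $n-\lfloor\theta n\rfloor$ proves convexity.

Repeating one code shows that its performance, if finite, is achievable. The boundedly many leftover letters are reconstructed by a fixed symbol of finite expected distortion, which exists in every setting above. They add $O(1)$ to the total distortion and leakage.

The performance of a random code with finite mean performance thus lies in the region almost surely. A closed convex subset of $\mathbb R^4$ contains the mean of every integrable random vector taking values in it. ∎

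## APPENDIX B: PROOF OF THE CARDINALITY BOUNDS

Fix the conditional law of all the other variables given $U=u$. Vary the weights $p(u)\ge0$ subject to the $|\mathcal Y|$ equations $\sum_up(u)P(y|u)=P(y)$. This preserves the source law and the required factorization.

In Theorems 1 and 4, the four right-hand sides are affine in $p$. Indeed, $H(Y)$ and $H(X)$ are fixed, and all remaining terms are averages over $u$. Hold three of the four fixed and minimize the last. The feasible set is a nonempty polytope given by nonnegativity and $|\mathcal Y|+3$ equations, so a minimizing vertex has at most $|\mathcal Y|+3$ nonzero weights. In Theorem 2 only $I(Y;U)$, $H(X|U)$ and $I(X;U,Z)$ occur, which gives $|\mathcal Y|+2$.

For $V$ in Theorem 1, vary $p(v)$ in the same way, preserving $P_X$ and $H(X|U,V)$ and minimizing the distortion. The law of $(X,Y,Z,U)$ is unchanged, and there are $|\mathcal X|+1$ equations. ∎

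## APPENDIX C: PROOF OF THE CONVERSES

We follow [1]. The sets in Theorems 2–4 are closed, because the auxiliary pmfs range over compact sets and $2^{-2R_2}\le\alpha\le1$. It therefore suffices to show that they contain the performance $(R_1,R_2,D,\Delta)$ of every two-sided code with finite distortion.

Let $U_i=(W_2,X^{i-1})$. Since the sources are memoryless and $W_2$ is generated from $Y^n$, we have $U_i-Y_i-(X_i,Z_i)$. The chain rule gives

$$\begin{aligned}
nR_2&\ge I(X^n,Y^n;W_2)=\sum_i I(X_i,Y_i;W_2,X^{i-1},Y^{i-1})\ge\sum_iI(Y_i;U_i),\\
nR_1&\ge I(X^n;W_1|W_2)=\sum_iI(X_i;W_1|U_i)\ge\sum_iI(X_i;\hat X_i|U_i),\\
n\Delta&=\sum_iI(X_i;W_2,Z^n,X^{i-1})\ge\sum_iI(X_i;U_i,Z_i).
\end{aligned}$$

Let $T$ be an independent uniform time index. Then (6) holds for $U=(T,U_T)$ and $(X,Y,Z,\hat X)=(X_T,Y_T,Z_T,\hat X_T)$, and $U-Y-(X,Z)$ is a Markov chain.

*Theorem 2:* Nonnegativity of divergence gives $E[\log(1/\hat X(X))]\ge H(X|U,\hat X)$. Hence $R_1\ge I(X;\hat X|U)\ge H(X|U)-D$. Now apply Appendix B.

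*Theorem 3:* We use the conditional entropy power inequality [2, Ch. 2]. Write $\mathsf N(A)=2^{2h(A|U)}/(2\pi e)$. The inequality states that $\mathsf N(A+B)\ge\mathsf N(A)+\mathsf N(B)$ when $A$ and $B$ are conditionally independent given $U$ and have finite conditional differential entropies.

Define $\alpha$ by $\mathsf N(X)=s_\alpha$. Then $\alpha\le1$, because $h(X|U)\le h(X)$. Applying the inequality to $X=Y+N_1$ and to $Z=X+N_2$ gives

$$\alpha\sigma_Y^2\ge\mathsf N(Y)=\sigma_Y^22^{-2I(Y;U)}\ge\sigma_Y^22^{-2R_2},\qquad \mathsf N(Z)\ge s_\alpha+\sigma_2^2 .$$

The first is the bound on $R_2$. The other two bounds follow from

$$R_1\ge h(X|U)-h(X|U,\hat X)\ge\frac12\log\frac{s_\alpha}{D},\qquad \Delta\ge I(X;U)+I(X;Z|U)=\frac12\log\frac{(\sigma_Y^2+\sigma_1^2)\,\mathsf N(Z)}{s_\alpha\sigma_2^2}.$$

*Theorem 4:* Redraw $\hat X$ from $P_{\hat X|X,U}$. This gives the required factorization. It preserves the laws of $(X,Y,Z,U)$ and $(X,U,\hat X)$, and hence (6). Now apply Appendix B. ∎
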